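# Fluid limits for Queue-based CSMA at the boundary: maximal throughput, universality and randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Queue-based CSMA with fugacities $(1+Q_v)^a$ when some queues are empty on the fluid scale. On every interference graph, if $a$ is below a threshold depending on the graph, every fluid limit maximizes the total service rate at almost every time. The way this total is shared can be arbitrary. Any continuous rule for sharing a channel among a clique of queues is approximated, over a finite horizon and a compact range of queue ratios, on a graph of independence number four whose other nodes have small arrival rates and start either empty or long. Finally, on one fixed graph, for every $a\in(0,1)$ there is an open set of subcritical arrival rates for which the fluid limits started from a certain boundary point are random.

## 1. Introduction

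Castiel [1] proved two limit theorems for Queue-based CSMA (QB-CSMA) with a small polynomial exponent. On a general interference graph, the scaled queues follow an ODE until one of them vanishes. On a complete graph, the limit is deterministic at all times and from every initial condition. This paper deals with the remaining case, a general graph with some queues at zero. We find a law for the total backlog that holds on every graph when the exponent is small enough. We then show that the deterministic limit theorem does not extend to general graphs, however small the exponent is.

### 1.1 Motivation and context

#### 1.1.1 Queue-based CSMA and polynomial rates

QB-CSMA was designed as a distributed imitation of Max-Weight [10]. The stability results of [6, 10, 12] use subpolynomial fugacities and some knowledge of the longest queue, which keeps short queues from changing their rates quickly. The polynomial model of [1, 2] has no such safeguard. Section 8 of [2] predicts that its queues may live on several scales at once, as they do in the single-resource model of Robert and Véber [11].

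#### 1.1.2 Stochastic averaging principle

When all queues are long, the schedule may be replaced by its product-form equilibrium. At the boundary the short queues join the fast process, as in the work of Hunt and Kurtz [7]. We show that they can make the schedule irreversible. We then use this irreversibility to make the schedule run a program. The resulting universality theorem is in the spirit of Smale's theorem on competing species [14].

#### 1.1.3 Fluid limits

Branching fluid limits are known for random walks in orthants [8]. The closest work on random access is by Ghaderi, Borst and Whiting [5]. They construct random limits for superlinear activity functions, where the schedule is frozen on the fluid scale. They associate fast mixing with deterministic limits, and point out that justifying the limit at the boundary is a major difficulty. Our random limits occur with arbitrarily fast mixing. Our general law resembles the maximum-size behaviour that Shah and Wischik discuss for Max-Weight with a vanishing exponent [13].

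### 1.2 Organization of the paper

Section 2 states the results. Section 3 treats general graphs. Section 4 builds the programmed graphs and proves the other two theorems from intermediate results. The probabilistic ones are proved in Section 5. Two deterministic proofs are deferred to Appendix A.

### 1.3 Notations and model description

Let $G=(V,E)$ be a graph with $n$ nodes. We write $S\subset\{0,1\}^V$ for its stable sets, $\Upsilon$ for their maximum size and $\mathcal C$ for the convex hull of $S$. The sum of the coordinates of a vector $y$ is $s(y)$.

The Markov process $(Q,\sigma)$ on $\mathbb N^V\times S$, with generator $L$, is that of [1]. Jobs arrive at $v$ at rate $\lambda_v>0$ and leave at rate $\sigma_v\mathbf 1_{Q_v>0}$. An inactive node with no active neighbour activates at rate $\Psi_+(Q_v)$, and an active node releases the channel at rate $\Psi_-(Q_v)$, where
$$\Psi_+(k)=\frac{(1+k)^a}{1+(1+k)^a}\ge\frac12,\qquad \Psi_-=1-\Psi_+ .$$
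If the queues are frozen at $q$, the schedule is reversible with law $\pi^q(\sigma)\propto\prod_v(1+q_v)^{a\sigma_v}$. We call $\lambda$ *subcritical* if $\lambda+\epsilon\mathbf 1\in\mathcal C$ for some $\epsilon>0$.

Put $Q^N(t)=Q(Nt)/N$, with deterministic initial states such that $Q^N(0)\to q^0$. A *fluid limit* is a limit point in distribution of $Q^N$, for uniform convergence on compact time sets.

## 2. Main results and heuristic

### 2.1 Limiting process

If $B$ is the set of positive fluid queues, the largest possible total service rate is
$$\Phi(B)=\max\{s(y):\ y\in\mathcal C,\ y_v\le\lambda_v\text{ for all }v\notin B\}.\tag{1}$$

Let $I=\{0,\dots,d\}$ with $d\ge1$. Let $\Delta$ be the simplex of probability vectors on $I$, and $\Delta^\circ$ its relative interior. Put
$$x_i(q)=\frac{q_i^a}{\sum_{k\in I}q_k^a},\qquad i\in I.$$
On the complete graph on $I$, with $a<1/2$, the fluid limit solves $q'=\lambda-x(q)$ while $q\neq\mathbf 0$ [1].

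### 2.2 Main results

**Theorem 2.1 (maximal throughput).** *For every graph $G$ there is $a_0(G)>0$ with the following property. Let $a<a_0(G)$, and let $\lambda$ and $q^0$ be arbitrary. For every fluid limit $q$, almost surely and for almost every $t$, the vector $\lambda-q'(t)$ attains the maximum in (1) for $B=\{v:q_v(t)>0\}$.*

On a complete graph this gives the formula $s(q(t))=(s(q^0)+(s(\lambda)-1)t)^+$ of [1].

**Corollary 2.2.** *Let $a<a_0(G)$. If $q^0=\mathbf 0$, then $s(q(t))=(s(\lambda)-\Phi(\emptyset))t$. If $\lambda+\epsilon\mathbf 1\in\mathcal C$, then $q(t)=\mathbf 0$ for $t\ge s(q^0)/\epsilon$.*

Theorem 2.1 does not say which maximizer is used. The next result shows that, at the boundary, the allocation $x(q)$ can be replaced by almost any function of itself.

**Theorem 2.3 (universality).** *Let $P:\Delta\to\Delta$ be continuous, $\mathcal K\subset\Delta^\circ$ compact and $\epsilon>0$. There is a graph with $\Upsilon=4$ and $V=I\sqcup H\sqcup Z$, in which $I$ is a clique, with the following property. For all $a\in(0,1)$, $(\lambda_i)_{i\in I}$ and $T<\infty$, there are $\eta_0>0$ and $R<\infty$ such that, if*

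- *$0<\lambda_v\le\eta_0$ for $v\in H\cup Z$,*
- *$q^0_i\in(0,1]$ on $I$, $q^0_h=R$ on $H$ and $q^0_z=0$ on $Z$,*

*then every fluid limit almost surely satisfies*
$$q_z(t)=0\quad(z\in Z),\qquad \big|q_i'(t)-\lambda_i+P_i(x(q(t)))\big|\le\epsilon\quad(i\in I)$$
*for almost every $t\le T$, until a coordinate in $I$ vanishes or $x(q)$ leaves $\mathcal K$.*

For instance, QB-CSMA can be made to favour the shortest queue of a clique. It can also be made to follow a periodic orbit closely for any prescribed time.

**Theorem 2.4 (random fluid limits).** *There are a graph with $\Upsilon=4$, a set $H\subset V$ and two nodes $1,2\notin H$ such that the following holds for every $a\in(0,1)$.*

*(a) There are $t^*>0$ and a nonempty open set of subcritical $\lambda$ such that, if $Q(0)=N\mathbf 1_H$ and $\sigma(0)=\mathbf 0$, every fluid limit gives positive probability to both disjoint events*
$$\Omega_j=\{q_j(t)\ge\max(t/30,\ 5q_{3-j}(t))\text{ for all }t\le t^*\},\qquad j=1,2.$$

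*(b) For these $\lambda$, there are initial states with $Q^N(0)\to\mathbf 1_H$ along which $Q^N$ does not converge in distribution.*

*(c) For some $\lambda\notin\mathcal C$, the network started empty gives positive probability to both events $\{\liminf_{t\to\infty}(Q_j(t)-Q_{3-j}(t))/t>0\}$, $j=1,2$.*

For $a<1/8$, the graphs of Theorems 2.3 and 2.4 satisfy the mixing hypothesis of [1] (see Section 2.4). From a positive initial condition, their fluid limit is therefore deterministic until it meets the boundary.

### 2.3 Heuristic

A queue of size $N^{\gamma_v}$ has fugacity $N^{a\gamma_v}$, so the schedule should nearly maximize $\gamma\cdot\sigma$. We round $\gamma$ so that near maximizers become exact maximizers, and use the rounded exponents as weights in a Lyapunov function. This gives Theorem 2.1.

The other two theorems come from the memory of short queues. A node with a tiny arrival rate is usually empty while it has access to the channel, and its fugacity is then $1$. After a long queue has blocked it for a time of order $N^a$, its fugacity is large. It therefore affects a transition of the schedule and the reverse transition differently. Repeating this bias along a path gives the schedule a direction of motion. A network of such paths can sample $x(q)$ and act on the result.

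### 2.4 Preliminary results

**Tightness.** The process $Q_v(t)-Q_v(0)-\int_0^t(\lambda_v-\sigma_v\mathbf 1_{Q_v>0})$ is a martingale with bracket at most $(1+\lambda_v)t$. Hence $Q^N$ is tight, and every fluid limit is Lipschitz with $\lambda-q'\in\mathcal C$ almost everywhere.

**Conductances.** If $v$ can activate in the schedule $\sigma$, then
$$\pi^q(\sigma)\Psi_+(q_v)\ge\frac1{2|S|}\,\|q+1\|_\infty^{-a\Upsilon}.\tag{2}$$
Any two schedules are joined by at most $2\Upsilon$ transitions. The spectral gap is therefore at least a constant times $\|q+1\|_\infty^{-a\Upsilon}$, and the condition $2a\beta<1$ of [1] can be used with $\beta=\Upsilon$.

**Flow balance.** During any time interval, the numbers of entrances into and exits from a set of schedules differ by at most one. Their expectations are the expected integrals of the corresponding rates.

## 3. General interference graph, Theorem 2.1

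The first lemma is proved in Appendix A.1.

**Lemma 3.1 (rounding).** *There are $\delta=\delta(n)\in(0,1)$ and a Lipschitz map $\rho:[0,1]^V\to[0,1]^V$ such that:*

*(i) if $\ell$ is affine with all coefficients, including the constant, in $\{-1,0,1\}$, then $\ell(\gamma)\ge-\delta$ implies $\ell(\rho(\gamma))\ge0$;*

*(ii) if $\gamma,\gamma'$ differ only in coordinate $w$, and $v\ne w$ satisfies $\gamma_v\ge\max(\gamma_w,\gamma_w')$, then $\rho_v(\gamma)=\rho_v(\gamma')$.*

Call $\sigma$ *$\kappa$-optimal* for $\gamma$ if $\gamma\cdot\sigma\ge\gamma\cdot\sigma'-\kappa$ for all $\sigma'\in S$. By (i), a $\delta$-optimal schedule maximizes $\rho(\gamma)\cdot y$ over $y\in\mathcal C$. Also $\rho_v=0$ if $\gamma_v\le\delta$, and $\rho_v=1$ if $\gamma_v\ge1-\delta$. Set
$$a_0(G)=\frac{\delta}{4\Upsilon|S|},\qquad \gamma_v(q)=\min\Big(1,\frac{\log(1+q_v)}{\log N}\Big).$$
In this section, constants $C$ do not depend on $N$.

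**Lemma 3.2.** *Let $a<a_0(G)$ and $T<\infty$. The expected time in $[0,NT]$ during which $\sigma(t)$ is not $\delta$-optimal for $\gamma(Q(t))$ is $o(N)$.*

**Proof:** With probability $1-o(1)$, all queues stay below $CN$ on $[0,NT]$. By the Markov property, it suffices to consider one window of length $\mathsf T=N^{a\Upsilon}=o(N)$, uniformly over initial states with $\|q\|_\infty\le CN$.

Let $\tau$ be the time at which the queues have made more than $2(s(\lambda)+n)\mathsf T$ jumps. Then $\mathbb P(\tau\le\mathsf T)\to0$. Before $\tau$, the ratio $(1+Q_v)/(1+q_v)$ lies between $1/(C\mathsf T)$ and $C\mathsf T$. Every rate of the schedule is then within a factor $M=(C\mathsf T)^a$ of its value at $q$.

We use a cut comparison of the kind familiar from [4]. Define
$$\mu(\sigma)=\frac1{\mathsf T}\,\mathbb E\int_0^{\mathsf T\wedge\tau}\mathbf 1_{\sigma(t)=\sigma}\,dt .$$
List the ratios $\mu(\sigma)/\pi^q(\sigma)$ as $g_1\ge\dots\ge g_{|S|}$, so that $g_{|S|}\le1$. For the chain frozen at $q$, the stationary flows into and out of the first $k$ schedules have a common value $c_k$. By (2), $\mathsf Tc_k\ge1/C$. Flow balance gives
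$$M^{-1}g_kc_k\le Mg_{k+1}c_k+1/\mathsf T .$$
Thus $g_k\le M^2g_{k+1}+CM$, and $g_1\le CM^{2|S|}$.

If $\sigma$ is not $\delta/2$-optimal for $\gamma(q)$, then $\pi^q(\sigma)\le CN^{-a\delta/2}$. Consequently
$$\mu(\sigma)\le CN^{2a^2\Upsilon|S|-a\delta/2}\to0 .$$
Finally, before $\tau$ each $\gamma_v$ moves by at most $a\Upsilon+o(1)$, and $na\Upsilon<\delta/4$. A schedule that is $\delta/2$-optimal for $\gamma(q)$ is therefore $\delta$-optimal for $\gamma(Q(t))$. ∎

**Proof of Theorem 2.1:** Let $W(q)=\sum_vq_v\,\rho_v(\gamma(q))$. Then $0\le s(q)-W(q)\le nN^{1-\delta}$.

Adding a job at $w$ changes $\gamma_w$ by at most $1/((1+q_w)\log N)$. By Lemma 3.1(ii), it changes $\rho_v$ only if $q_v\le q_w$. So $W$ increases by $\rho_w+O(1/\log N)$. Since $\rho_w=0$ when $q_w=0$, we obtain
$$LW(q,\sigma)=\rho(\gamma(q))\cdot(\lambda-\sigma)+O(1/\log N).$$
The jumps of $W$ are bounded, so the associated martingale is of order $\sqrt N$ on $[0,NT]$.

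Fix $B$, a maximizer $y$ in (1), and $\kappa>0$. Suppose that $q_v>\kappa N$ on $B$ and that $\sigma$ is $\delta$-optimal. For large $N$ we have $\rho_v=1$ on $B$. Outside $B$ we have $\rho_v\le1$ and $\lambda_v-y_v\ge0$. Hence
$$\rho\cdot(\lambda-\sigma)\le\rho\cdot(\lambda-y)\le s(\lambda)-\Phi(B).$$
By Lemma 3.2, for $t_1<t_2$ the probability of the event
$$\inf_{v\in B,\ t\in[t_1,t_2]}Q^N_v(t)>\kappa,\qquad s(Q^N(t_2))-s(Q^N(t_1))>(s(\lambda)-\Phi(B))(t_2-t_1)+\kappa$$
tends to $0$. This event is open, so it is null for every fluid limit. We take the union over all $B$ and all rational $t_1,t_2,\kappa$.

Let $t>0$ be a point of differentiability of $q$, and $B=\{v:q_v(t)>0\}$. We have shown that $s(\lambda-q'(t))\ge\Phi(B)$. Moreover $\lambda-q'(t)\in\mathcal C$, and $q'_v(t)=0$ for $v\notin B$ because $q_v\ge0$. So $\lambda-q'(t)$ is feasible and optimal in (1). ∎

**Proof of Corollary 2.2:** Let $q^0=\mathbf 0$. The upper bound follows from $\Phi(B)\ge\Phi(\emptyset)$. The lower bound holds because $\lambda-q(t)/t$ is feasible for $\Phi(\emptyset)$. For the second claim, $\lambda+\epsilon\mathbf 1_B$ is feasible in (1), so $s(q)'\le-\epsilon$ while $q\ne\mathbf 0$. ∎

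## 4. Programmed interference graphs

### 4.1 Construction

Let $F$ be either the complete graph on $I$ or the path $1-0-2$. Its nodes are called *visible*.

A *program* is a finite strongly connected directed graph, whose vertices are called *junctions*, with the following data.

- Each junction $u$ has a clique $A_u$ of $F$, and these cliques cover $I$.
- Each arc $c$ from $u$ to $u'$ has a label $i(c)\in A_u\cap A_{u'}$ and an integer length $\ell_c\ge1$.
- Arcs leaving the same junction have distinct labels.

Given an integer $\Lambda\ge1$, we turn the program into an undirected triangle-free graph, the *track*. Each junction $u$ becomes an edge $J_u=\{u^-,u^+\}$. Each arc $c$ from $u$ to $u'$ becomes a path from $u^+$ to $u'^-$, called a *corridor*, whose edges are numbered $0,\dots,3\Lambda\ell_c$.

The vertices of the track are the *heavy* nodes, and they form the set $H$. Put $A_h=A_u$ if $h=u^\pm$, and $A_h=\{i(c)\}$ if $h$ is an inner vertex of corridor $c$. For a track edge $e=\{h,h'\}$, put $A_e=A_h\cap A_{h'}$.

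Each track edge $e$ receives a set $Z_e$ of $m_e$ *light* nodes, and $Z=\bigsqcup_eZ_e$. For edge number $k$ of a corridor,
$$m_e=0,\ 2,\ 1\quad\text{according as}\quad k\equiv0,\ 1,\ 2\pmod 3 .$$
For $e=J_u$ we take $m_e=0$. Thus no edge at a vertex $u^\pm$ carries a light node.

The graph $G$ on $I\sqcup H\sqcup Z$ is defined by its **non-adjacent** pairs:

- two visible nodes that are non-adjacent in $F$;
- the two endpoints of a track edge;
- a heavy node $h$ and a node of $A_h$;
- a node of $Z_e$ and a node of $e\cup A_e$.

All other pairs interfere. We call $G$ a *programmed graph*.

A schedule is *grounded at $e$* if both endpoints of $e$ are active. It may then also contain one node of $A_e$ and one node of $Z_e$. Every schedule is contained in a grounded one, except $\{1,2\}$ when $F$ is the path. In particular $\Upsilon=4$.

### 4.2 Main steps of the proof

On the time scale $N^a$, the grounded edge will approximately follow a Markov chain on the track edges, the *effective chain*. Fix $x\in\Delta^\circ$ and write $x(A)=\sum_{i\in A}x_i$. The chain jumps only between edges $e\ne e'$ that share a vertex $h$. If $h$ is an inner vertex of a corridor, the rate is
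$$r_x(e,e')=r(m_e,m_{e'}),\qquad r(m,m')=\frac{(1+m')(3+m)}{(1+m)(6+m+3m')}.\tag{3}$$
If $h=u^\pm$, the rate is
$$r_x(e,e')=\sum_{i\in A_e\cap A_{e'}}\frac{x_i}{x(A_e)}\,\frac1{n(h,i)},\tag{4}$$
where $n(h,i)$ counts the edges $e''\ni h$ with $i\in A_{e''}$.

This chain is irreducible. Let $\varpi_x$ be its invariant law, and set
$$P_i^G(x)=\sum_{e:\ i\in A_e}\varpi_x(e)\,\frac{x_i}{x(A_e)} .$$
The map $P^G:\Delta^\circ\to\Delta$ is smooth and does not depend on $a$.

**Proposition 4.1 (programming).** *Let $\mathcal K\subset\Delta^\circ$ be compact, $P:\mathcal K\to\Delta$ continuous and $\epsilon>0$. There is a programmed graph with $\|P^G-P\|_\infty\le\epsilon$ on $\mathcal K$. For each $i\neq0$, its program has a junction with $A_u=\{0,i\}$ and two outgoing arcs.*

This is proved in Appendix A.2. Now fix a programmed graph, a compact set $\mathcal K\subset\Delta^\circ$ and $a\in(0,1)$. Put
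$$\nu=N^a,\qquad\eta=\sum_{z\in Z}\lambda_z,\qquad Y=\sum_{z\in Z}Q_z .$$
From here on, $\delta$ is a small free parameter. The localization set $U(N,\delta)$ consists of the vectors $q$ such that
$$|q_h-N|\le\delta N\ \ (h\in H),\qquad\delta^{-2}\nu\le q_i\le\delta^{1/a}N\ \ (i\in I),\qquad x(q)\in\mathcal K .$$
Let $\tau$ be the exit time of $Q$ from this set. With the convention $P^G(x(q))=0$ if a visible queue is empty, define
$$\mathcal E_i(t)=Q_i(t)-Q_i(0)-\int_0^t\big(\lambda_i-P_i^G(x(Q(t')))\big)\,dt',\qquad i\in I .$$

**Proposition 4.2 (averaging).** *There are $C$ and $\delta_0>0$, depending only on $G,\mathcal K,a$ and an upper bound on $(\lambda_i)_{i\in I}$, with the following property. Let $\delta,\eta\le\delta_0$, $N\ge N_0(\delta,\lambda)$ and $Q(0)\in U(N,\delta)$.*

*(i) For each $K\ge1$, with probability at least $1-C/(\delta K)$,*
$$|\mathcal E_i(t)|\le C\big((\eta+\delta)t+Y(0)+K\nu/\delta\big)\qquad\text{for all }t\le\tau,\ i\in I .$$

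*(ii) For each $T$, $N^{-1}\sup_{t\le\tau\wedge NT}(Y(t)-Y(0))\to0$ in probability, uniformly in the initial state.*

This is proved in Section 5.

### 4.3 Proof of Theorem 2.3

Take $F$ complete, and a compact set $\mathcal K'\subset\Delta^\circ$ containing $\mathcal K$ in its interior. Choose $G$ with $\|P^G-P\|_\infty\le\epsilon/2$ on $\mathcal K'$. We apply Proposition 4.2 with $\mathcal K'$, and with $RN$ in place of $N$. Choose $\delta$ and $\eta_0\le1$ so that $\delta,\eta\le\delta_0$ and $C(\eta+\delta)\le\epsilon/2$. Then choose $R$ with $\delta^{1/a}R>2+T+T\max_i\lambda_i$.

By Skorokhod's representation, we may assume that $Q^N\to q$ almost surely along a subsequence. Fix rationals $t_1<t_2\le T$. Consider the event that, on $[0,t_2]$, the visible coordinates of $q$ are positive and $x(q)\in\mathcal K$. On this event $\tau>Nt_2$ for all large $N$, so part (ii) gives $q_z=0$ on $[0,t_2]$ for all $z\in Z$.

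Now apply part (i) from time $Nt_1$, with $K=N^{(1-a)/2}$. In the limit, on the same event,
$$\Big|q_i(t_2)-q_i(t_1)-\int_{t_1}^{t_2}\big(\lambda_i-P_i^G(x(q(t)))\big)\,dt\Big|\le\frac\epsilon2(t_2-t_1).$$
Differentiating completes the proof. ∎

### 4.4 Proof of Theorem 2.4

We build two trapping regions and show that the process enters each with positive probability, as in lock-in arguments for urns [9].

Let $F$ be the path $1-0-2$. For $j\in\{1,2\}$, define weights $w_j=x_j/20$ and $w_i=x_i$ for $i\ne j$. Put
$$D_j=\frac{\max_iw_i}{\min_iw_i},\qquad\mathcal K_j=\{x\in\Delta^\circ:D_j\le4\}.$$
On $\mathcal K_j$ we have $x_j\ge5x_i$ for $i\ne j$, so the compact sets $\mathcal K_1$ and $\mathcal K_2$ are disjoint. Let $\mathcal K$ be their union, and define $P=w/s(w)$ on each of them. Fix a programmed graph with $\|P^G-P\|_\infty\le0.01$ on $\mathcal K$. **This graph does not depend on $a$.**

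Assume that $|\lambda_i-0.4|\le0.01$ for $i\in I$. Write $D_j(t)$ for the value of $D_j$ at $x(Q(t))$. Put $X=\sum_{i\in I}Q_i$ and $b(t)=X(0)+t$.

**Lemma 4.3 (trapping).** *There are $\epsilon_1,c_1>0$, depending only on $a$, such that the following holds when $X(0)$ is large. Suppose that $D_j(0)\le2$, that $D_j\le4$ on $[0,t_1)$, and that $|\mathcal E_i|\le\epsilon_1b$ on $[0,t_1]$ for all $i\in I$. Then $D_j(t_1)\le4$, and on $[0,t_1]$*
$$\min_{i\in I}Q_i\ge c_1b,\qquad Q_j\ge\max(b/30,\ 5Q_{3-j}).\tag{5}$$

**Proof:** Since $s(P^G)=1$, we have $X(t)\ge X(0)+0.17t-3\epsilon_1b(t)\ge b(t)/10$ for small $\epsilon_1$. Before $t_1$, ratios of visible queues are at most $80^{1/a}$. Allowing for one jump at $t_1$, the first bound in (5) holds with $c_1=80^{-1/a}/60$.

Suppose that $D_j(t_1)>4$. Let $i^+$ and $i^-$ have the largest and smallest weights at $t_1$. Their shares $w_i/s(w)$ are at least $4/9$ and at most $1/6$, respectively.

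Put $t_0=(t_1-\kappa b(t_1))^+$ and $\epsilon_1=\kappa/400$. On $[t_0,t_1]$, each visible queue differs from its value at $t_1$ by a proportion at most $2\kappa/c_1$. Choose $\kappa=\kappa(a)$ so small that, on this interval, $D_j>2$ and the shares are within $0.01$ of their values at $t_1$. In particular $t_0>0$.

On $[t_0,t_1)$, the drift $\lambda_i-P_i^G$ is then at most $-0.01$ for $i^+$ and at least $0.01$ for $i^-$. Since $2\epsilon_1<0.01\kappa$, queue $i^+$ has decreased and queue $i^-$ has increased between $t_0$ and $t_1$. Thus $D_j(t_0)>D_j(t_1)>4$, a contradiction.

Finally, $D_j\le4$ implies $Q_j\ge5Q_i$ for the other visible nodes, which gives the second bound in (5). ∎

Call a state *$j$-ready* if
$$|Q_h-N|\le\delta N/2\ \ (h\in H),\qquad D_j\le2,\qquad K_1\nu\le X\le\delta^{1/a}N/2,\qquad Y\le6\eta X .$$
The next lemma is proved in Section 5.3.

**Lemma 4.4 (steering).** *There is $\kappa_0(a)\in(0,0.01)$ such that the following holds if $|\lambda_i-0.4|<\kappa_0$ on $I$. Let $Q(0)=N\mathbf 1_H$ and $\sigma(0)=\mathbf 0$. For all $\delta$, $K_1$ and $j$, there is a deterministic time $O(\nu)$ at which the state is $j$-ready, with probability bounded away from $0$ as $N\to\infty$.*

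**Proof of (a) and (b):** Choose $\delta,\eta_0\le\min(\delta_0,0.1)$ with $C(6\eta_0+\delta)\le\epsilon_1/2$. Consider the open set of $\lambda$ with $|\lambda_i-0.4|<\kappa_0$ on $I$ and $\sum_{v\notin I}\lambda_v<\eta_0$. These rates are subcritical: give a fraction $0.42$ of the time to $\{0\}$, the same to $\{1,2\}$, and the rest to the other nodes one at a time.

Start from a $j$-ready state, and apply Proposition 4.2(i) with $K=\epsilon_1\delta X(0)/(2C\nu)$. With probability $1-O(\nu/X(0))$, we get $|\mathcal E_i|\le\epsilon_1b$ up to $\tau$.

Take $K_1\ge\delta^{-2}/c_1$. By Lemma 4.3, the process cannot then leave $U(N,\delta)$ through the condition on $x$ or through the lower bounds on the visible queues. With probability $1-o(1)$, the other conditions hold up to time $Nt^*$, where $t^*=\delta^{1/a}/4$. Therefore
$$\mathbb P\big(\text{(5) holds on }[0,Nt^*]\big)\ge1-O(\nu/X(0))-o(1).\tag{6}$$

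For large $K_1$ and $N$, this probability exceeds $1/2$. Since $\nu=o(N)$, part (a) follows from Lemma 4.4, the Markov property and the portmanteau theorem.

For (b), start from $j$-ready states with $Q_h=N$, $Y=0$ and $X\sim N^{(1+a)/2}$, taking $j=1$ for odd $N$ and $j=2$ for even $N$. By (6), limit points of the two subsequences are carried by $\Omega_1$ and $\Omega_2$, respectively. ∎

**Proof of (c):** Choose $\delta\le\min(\delta_0,0.1)$ with $12C\delta\le\epsilon_1$. Take $\lambda_i=0.4$ on $I$, $\eta\le\delta^2$, and $\lambda_h=R:=8\delta^{-1/a}$ on $H$.

Consider an initial state with $\sigma=\mathbf 0$, $Y=0$, $D_j\le2$ and $Q_h=\lfloor RX(0)\rfloor$. It can be reached from the empty state. With probability tending to $1$ as $X(0)\to\infty$, the law of large numbers gives, for all $t\geq 0$,
$$|Q_h-Rb|\le2b,\qquad Q_i\le2b,\qquad Y\le2\eta b.\tag{7}$$

Cut time into epochs that start when $b$ equals $b_k=(1+\delta/2)^kX(0)$. In epoch $k$, apply Proposition 4.2(i) with $N_k=Rb_k$ and $K=\delta^3b_k/N_k^a$. The failure probabilities are $O(b_k^{a-1})$, so their sum tends to $0$ as $X(0)\to\infty$.

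Outside these failures, epoch $k$ adds at most $4C\delta^2b_k$ to $|\mathcal E_i|$. Summing gives $|\mathcal E_i|\le12C\delta b\le\epsilon_1b$, up to the first exit from the current set $U(N_k,\delta)$. Lemma 4.3 and (7) exclude such an exit. So (5) holds forever with positive probability. ∎

## 5. Averaging with short queues

### 5.1 One window

Let $\mathsf T=\nu/\delta$. For a set of states, let $\mu(\cdot)$ be the expected fraction of $[0,\mathsf T]$ spent in it. Put
$$\theta=\mu(\text{some light node is active with a nonempty queue}),\qquad\chi=\theta+\eta+\delta .$$
In Sections 5.1 and 5.2, constants have the dependence allowed in Proposition 4.2, and $N$ is large in terms of $\delta$ and $\lambda$.

**Lemma 5.1.** *If $Q(0)=q\in U(N,\delta)$, then for $i\in I$ and $z\in Z$,*
$$|\mu(\sigma_i=1)-P_i^G(x(q))|\le C\chi,\qquad\mu(\sigma_z=1)\ge C^{-1}-C\chi .$$

**Proof:** With probability $1-o(1)$, each queue $v\in I\cup H$ stays within $(\lambda_v+2)\mathsf T$ of $q_v$ during the window. For these nodes, project the argument of $\Psi_\pm$ onto that interval. This changes $\mu$ and $\theta$ by $o(1)$, so we may work with the modified process.

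In the modified process, at all times, unblocked heavy and visible nodes activate at rate $1+O(\delta)$. Heavy nodes release at rate $(1+O(\delta))/\nu$. Visible node $i$ releases at rate $(1+O(\delta))/\phi_i$, where $\phi_i=q_i^a\in[1/\delta,\delta\nu]$. Write $x=x(q)$.

*Step 1: the schedule is almost always grounded.* A schedule that is not grounded is left in mean time $O(\nu)$. With probability at least $1/C$, it becomes grounded within three transitions. So the mean time to become grounded is $O(\nu)$ from any state.

Suppose that a grounded schedule has just lost one heavy node, and call the remaining one the *pivot*. While the pivot stays active, a second heavy node can always activate. So the schedule is grounded again, or the pivot releases, in mean time $O(1)$. The second alternative has probability $O(1/\nu)$. The whole excursion therefore has mean length $O(1)$.

Excursions begin at rate $O(1/\nu)$. Hence $\mu(\text{not grounded})=O(1/\nu+\nu/\mathsf T)=O(\delta)$, and the mean number of grounded sojourns in the window is $O(\mathsf T/\nu)$.

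*Step 2: the visible nodes.* Let $\mu(e)$ be the mass of the schedules grounded at $e$. Let $\mu(e,v)$ be the part in which $v$ is active, and $\mu(e,\emptyset)$ the part with no active visible node. For $i\in A_e$, flow balance gives
$$(1+O(\delta))\,\mu(e,\emptyset)=(1+O(\delta))\,\mu(e,i)/\phi_i+O(1/\nu).$$
Since $\phi_i\le\delta\nu$, we get $\mu(e,i)=\phi_i\mu(e,\emptyset)+O(\delta)$. Since $\phi_i\geq1/\delta$, it follows that
$$\mu(e,\emptyset)=O(\delta),\qquad\mu(e,i)=\mu(e)\frac{x_i}{x(A_e)}+O(\delta).\tag{8}$$

*Step 3: the light nodes.* Suppose that the schedule is grounded at $e$ and some queue in $Z_e$ is nonempty. An active empty node releases at rate $1/2$, and an unblocked node activates at rate at least $1/2$. So, during the next unit of time, a nonempty light node is active for a mean time at least $1/C$. Integrating over the window gives
$$\mu(\text{grounded at }e,\text{ some queue in }Z_e\text{ nonempty})\le C(\theta+1/\mathsf T).$$
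Empty nodes activate and release at the same rate $1/2$. Flow balance therefore gives
$$\mu(e,z)=\frac{\mu(e)}{1+m_e}+O(\chi),\qquad z\in Z_e.\tag{9}$$

A light node $z\notin Z_e$ is blocked throughout a sojourn at $e$. In each sojourn, its queue spends a mean time at most $(\delta^{-1/a}+1)/\lambda_z$ below $\delta^{-1/a}$. By Step 1, these periods have total mass $o(1)$.

Call a state grounded at $e$ *regular* if a visible node is active, the queues in $Z_e$ are empty, and all other light queues are at least $\delta^{-1/a}$. We have shown that states that are not regular have mass $O(\chi)$.

*Step 4: the outcome of a release.* Let a heavy node release in a regular state at $e$, leaving the pivot $h$ and the visible node $i$. We compare the excursion with an ideal race, in which:

- $h$ and $i$ never release;
- the nodes of $Z_e$ activate and release at rate $1/2$;
- all other unblocked nodes activate at rate $1$ and never release.

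This race has mean duration $O(1)$. The true rates differ from the ideal ones by $O(\delta)$, unless a job arrives in $Z_e$ or another light queue is halved. These two events have probabilities $O(\eta)$ and $O(\delta)$. So the law of the next grounded edge is within $O(\eta+\delta)$ of its ideal law.

If $h=u^\pm$, no light node takes part. The next edge is uniform among the $n(h,i)$ edges at $h$ that allow $i$. Averaging over $i$ with (8) gives the expression (4).

If $h$ is an inner vertex, let $e'$ be its other edge, and put $m=m_e$, $m'=m_{e'}$. Let $p$ be the probability of ending at $e'$ when no light node is active. Once a node of $Z_{e'}$ activates, the race must end at $e'$. An active node of $Z_e$ releases before the return to $e$ with probability $1/3$. Hence
$$\Big(2+m'+\frac m2\Big)p=1+m'+\frac m2\cdot\frac p3,\qquad\text{so}\qquad p=\frac{3(1+m')}{6+m+3m'}.$$
Averaging over the initial light activity with (9) multiplies $p$ by $(1+m/3)/(1+m)$. This gives the expression (3).

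*Step 5: balance between edges.* By Steps 2–4, the mean number of excursions that start in the window and lead from $e$ to $e'\neq e$ is
$$\frac{\mathsf T}\nu\big(\mu(e)r_x(e,e')+O(\chi)\big).$$
At each edge, the numbers of such arrivals and departures differ by at most one, and $\nu/\mathsf T=\delta$. So $(\mu(e))_e$ solves the stationary equations of the effective chain up to $O(\chi)$. Its total mass is $1-O(\delta)$.

The effective chain is irreducible and depends continuously on $x\in\mathcal K$. Therefore $\mu(e)=\varpi_x(e)+O(\chi)$. Together with (8) and (9), this proves the lemma. ∎

### 5.2 Proof of Proposition 4.2

Consider the windows $[k\mathsf T,(k+1)\mathsf T]$ with $k\mathsf T<\tau$. Let $\mathbb E_k$ be the expectation given the past at $k\mathsf T$, and $\theta_k$ the corresponding value of $\theta$. Let $\xi_k$ and $\zeta_k$ be the increments of $\mathcal E_i$ and $Y$ over the window. Let $\Gamma_k$ be $\mathsf T$ plus the number of jumps of visible and light queues in the window. The oscillations of $\mathcal E_i$ and $Y$ over the window are at most $C\Gamma_k$, and $\mathbb E_k\Gamma_k^2\le C\mathsf T^2$.

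With probability $1-o(1)$, the visible queues change by a proportion $O(\delta)$ during the window. So Lemma 5.1 gives
$$|\mathbb E_k\xi_k|\le C_1\mathsf T(\theta_k+\eta+\delta).$$
At most one light node is active at a time, so $\mathbb E_k\zeta_k=\mathsf T(\eta-\theta_k)$. Adding the two relations eliminates $\theta_k$:
$$\mathbb E_k[\pm\xi_k+C_1\zeta_k]\le C_1\mathsf T(2\eta+\delta).$$
Partial sums of the $\zeta_k$ are at least $-Y(0)$. Hence
$$\pm\mathcal E_i(k\mathsf T)\le C_1Y(0)+C_1(2\eta+\delta)k\mathsf T+M_k^\pm,$$
where the martingales $M^\pm$ have increments of variance at most $C\mathsf T^2$.

The Hájek–Rényi–Chow inequality [3] states that, for a martingale $M$ started at $0$ and a positive nondecreasing sequence $(y_k)$,
$$\mathbb P(\exists k:|M_k|\ge y_k)\le\sum_k\frac{\mathbb E(M_k-M_{k-1})^2}{y_k^2}.$$
Take $y_k=\mathsf T(\delta k+K)$. The right side is then at most $C/(\delta K)$. Markov's inequality gives the same bound for $\mathbb P(\exists k:\Gamma_k\ge y_k)$, which controls the last incomplete window. This proves (i).

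For (ii), suppose that $Y(k\mathsf T)\ge2|Z|\mathsf T$. With probability $1-o(1)$, the longest light queue stays nonempty during the window. Lemma 5.1 then gives
$$\theta_k\ge C^{-1}-C(\theta_k+\eta+\delta)-o(1).$$
For small $\delta_0$ this forces $\theta_k\ge\eta$, that is, $\mathbb E_k\zeta_k\le0$.

Let $M$ be the martingale with increments $\zeta_k-\mathbb E_k\zeta_k$. Going back to the last window that starts below $2|Z|\mathsf T$, or to time $0$, we get
$$\sup_{t\le\tau\wedge NT}Y(t)\le Y(0)+C\max_k\Gamma_k+2\max_k|M_k| .$$
There are $O(N/\mathsf T)$ windows, so both maxima have second moment $O(N\mathsf T)=o(N^2)$. ∎

### 5.3 Proof of Lemma 4.4

We treat $j=2$; the other case is identical. Take a junction $u$ with $A_u=\{0,1\}$ and two outgoing arcs. Let $h_0$ and $h_1$ be the neighbours of $u^+$ in the corridors labelled $0$ and $1$. Let $k_0$ be the least integer with $(5k_0+1)^a\ge20$. Then $(5k_0+1)^a\le30$.

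For a large constant $\omega$, consider $2k_0$ phases of length $\omega\nu$ and types $0,1,0,1,\dots$, followed by one phase of type $0$ and length $0.4\omega\nu$. We ask that $u^+$ be active from time $1$ to the end. We also ask that $h_i$ be active during each phase of type $i$, except possibly in its first $3\nu$ time units.

*This event has probability bounded below.* In this paragraph, $p>0$ denotes constants independent of $N$. We discard the events of probability $o(1)$ on which the laws of large numbers for arrivals and departures fail on the scale $\nu$. Heavy nodes then release at rate $(1+o(1))/\nu$, and visible queues are $O(\nu)$.

With probability at least $p$, the nodes $u^+$ and $h_0$ are the first to activate, and do so before time $1$. With probability at least $p$, two active heavy nodes stay active until the end of a phase. It remains to switch from $h_i$ to $h_{i'}$, where $i'=1-i$. Node $i'$ has just been blocked for a time $(\omega-3)\nu$, so for large $\omega$ its queue exceeds $\nu$ throughout the switch. The switch has three stages.

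1. Within time $\nu$, node $h_i$ releases and $u^-$ is the next node to change state. This has probability at least $p$.
2. Within a further time $\nu$, node $u^-$ releases while $i'$ and $u^+$ are active. To bound this probability, note that $i$ releases at rate at least $p\nu^{-a}$ and $i'$ at rate at most $\nu^{-a}$. For $t\in[\nu^a,\nu]$, the Markov property at $t-\nu^a$ shows that, with probability at least $p$, no heavy node has released and $i'$ is active at time $t$. Integrating the release rate of $u^-$ over $t$ gives a probability at least $p$.
3. Node $h_{i'}$ is the next to change state, within one time unit. This has probability at least $p$.

The number of phases does not depend on $N$, so the claim follows.

*On this event the final state is ready, up to probability $o(1)$.* Node $2$ is blocked by $u^+$ throughout. While $h_i$ is active, node $i'$ is blocked and node $i$ behaves as an isolated node. An isolated node is active a fraction $1-o(1)$ of the time when its queue is large. So, on the scale $\nu$, queue $i$ drains at speed $1-\lambda_i$ until it is empty, and then stays at zero.

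Take first $\lambda_i=0.4$, ignore the switches, and use $\omega\nu$ as the unit. Each pair of phases ends with $(Q_0,Q_1)=(0.4,0)$. After the last phase,
$$(Q_0,Q_1,Q_2)=0.16\,(1,\ 1,\ 5k_0+1),$$
and $D_2\le3/2$ at this point. The true state differs from it by $O(k_0\kappa_0+k_0/\omega)+o(1)$. So $D_2\le2$ if $\kappa_0$ is small and $\omega$ is large.

At the final time $t_f=(2k_0+0.4)\omega\nu$ we also have $X\ge t_f/3$ and $Y\le2\eta t_f$. Taking $\omega$ large gives $X\ge K_1\nu$. The remaining conditions hold because $t_f=o(N)$. ∎

## 6. Conclusion and future research

For small exponents, the rate of change of the total backlog is given by a linear program on every graph. The individual queues need not have a deterministic limit, because queues that are invisible on the fluid scale can decide how the service is shared.

Three questions remain open here. First, our threshold $a_0(G)$ is very small and our examples are large, so it would be useful to know which common topologies have deterministic limits. Second, Theorem 2.4 starts on the boundary, and we do not know whether randomness can also appear after a reflection, from an open set of positive initial conditions. Third, our construction needs short queues to change their fugacities quickly. The lower bound on the weights used in [6, 12] prevents this, and it may restore a deterministic limit.

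## Appendix A. Deterministic proofs

### A.1 Proof of Lemma 3.1

We first prove the following by Fourier–Motzkin elimination. *For any finite family $\mathcal L$ of affine forms on $\mathbb R^n$, there are $\delta>0$ and a Lipschitz map $\tilde\rho:[0,1]^n\to\mathbb R^n$ such that $\tilde\rho_k$ depends only on $\gamma_1,\dots,\gamma_k$, and $\ell(\gamma)\ge-\delta$ implies $\ell(\tilde\rho(\gamma))\ge0$ for all $\ell\in\mathcal L$.*

For $n=0$ the forms are constants, and any small $\delta$ works. For $n\geq1$, write $\gamma=(\gamma',\gamma_n)$. After rescaling forms and enlarging the family, we may assume that $\mathcal L$ consists of a family $\mathcal L'$ of forms in $\gamma'$ and of the forms $\pm(\gamma_n-f(\gamma'))$, with $f$ in a nonempty finite family $\mathcal F$.

Apply the induction hypothesis to $\mathcal L'\cup\{f-g:f,g\in\mathcal F\}$, obtaining $\delta'$ and $\rho'=\rho'(\gamma')$. Put $\delta=\delta'/3$, and take $K$ with $K\delta\ge\sup|f(\rho')-g(\rho')|$. Define $\tilde\rho=(\rho',\tilde\rho_n)$, where
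$$\tilde\rho_n=\max_{g\in\mathcal F}\Big[g(\rho')-K\big(g(\gamma')-\delta-\gamma_n\big)^+\Big].$$

If $\gamma_n\ge f(\gamma')-\delta$, the term $g=f$ gives $\tilde\rho_n\ge f(\rho')$. Now suppose that $\gamma_n\le f(\gamma')+\delta$, and let $g\in\mathcal F$. If $g(\gamma')\le f(\gamma')+3\delta$, then $g(\rho')\le f(\rho')$ by induction. Otherwise the penalty is at least $K\delta$. In both cases the term for $g$ is at most $f(\rho')$, so $\tilde\rho_n\le f(\rho')$. This completes the induction.

Apply this result to the forms with coefficients in $\{-1,0,1\}$, a family invariant under permutations of the variables. To define $\rho(\gamma)$, sort $\gamma$ in nonincreasing order, apply $\tilde\rho$, and undo the sorting.

The forms $\pm(\gamma_k-\gamma_l)$ show that equal coordinates receive equal values. So $\rho$ does not depend on how ties are broken. It is Lipschitz on each closed region where the order is fixed, hence on the whole cube. The forms $\gamma_k$ and $1-\gamma_k$ show that it takes values in the cube. Property (i) holds by construction. Property (ii) follows by placing $w$ last among ties. ∎

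### A.2 Proof of Proposition 4.1

Associate with a program the *routing chain*, which leaves each junction along an arc $c$ chosen with probability proportional to $x_{i(c)}$. Let $f_x$ be its stationary law on arcs.

**Step 1: long corridors execute the program.** We claim that, as $\Lambda\to\infty$ and uniformly on $\mathcal K$,
$$P_i^G(x)\to\frac{\sum_{c:\,i(c)=i}f_x(c)\ell_c}{\sum_cf_x(c)\ell_c}.\tag{10}$$
Constants in this step do not depend on $\Lambda$.

In a corridor, let $r_k^+$ be the rate from edge $k$ to edge $k+1$, and $r_k^-$ the reverse rate. Both are $3$-periodic in $k$. By (3),
$$r_0^+r_1^+r_2^+=\frac34\cdot\frac{10}{33}\cdot\frac27=\frac5{77},\qquad r_0^-r_1^-r_2^-=\frac5{24}\cdot\frac6{13}\cdot\frac23=\frac5{78}.$$
The difference between these products is the irreversibility created by the light nodes. Define
$$\psi_k=\prod_{l<k}\frac{r_l^+}{r_l^-},\qquad\alpha_k=\psi_k\sum_{l\ge k}\frac1{\psi_lr_l^+}.$$
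Then $\psi_{k+3}=\frac{78}{77}\psi_k$, so the series converges. The sequence $\alpha$ is positive and $3$-periodic, and $\alpha_kr_k^+-\alpha_{k+1}r_k^-=1$.

Under $\varpi_x$, the net forward flow along corridor $c$ is a constant $j_c$. So the mass of its edge $k$ has the form $j_c\alpha_k+\beta_c\psi_k$. Let $\mathsf m=\max_e\varpi_x(e)$. Then $|j_c|\le\mathsf m$, and the last edge gives $|\beta_c|\psi_{3\Lambda\ell_c}\le C\mathsf m$. Since $\psi$ grows geometrically, the first edge has mass $j_c\alpha_0+o(\mathsf m)$, and
$$\varpi_x(\text{corridor }c)=j_c\Lambda\ell_c(\alpha_0+\alpha_1+\alpha_2)+O(\mathsf m).\tag{11}$$

Let $c$ leave $u$. The outgoing labels at $u$ are distinct, so $n(u^+,i(c))=2$. By (4), the rate from $J_u$ to the first edge of $c$ is $x_{i(c)}/(2x(A_u))$, and the reverse rate is $1/2$. Hence
$$(2+\alpha_0)\,j_c=\varpi_x(J_u)\frac{x_{i(c)}}{x(A_u)}+o(\mathsf m).\tag{12}$$
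The total flows into and out of a junction are equal. With (12), this shows that $(j_c)$ solves the stationary equations of the routing chain up to $o(\mathsf m)$. Thus $j_c=\kappa f_x(c)+o(\mathsf m)$, where $\kappa=\sum_cj_c$.

By (12), each $J_u$ has mass at most $C|\kappa|+o(\mathsf m)$. The balance equation at $J_u$ gives the same bound for the last edge of each corridor entering $u$. It then holds for $|\beta_c|\psi_{3\Lambda\ell_c}$, and hence for every edge. So $\mathsf m\le C|\kappa|$ for large $\Lambda$.

By (11), the masses of the corridors are therefore asymptotically proportional to $f_x(c)\ell_c$, and the edges $J_u$ have vanishing mass. This proves (10).

**Step 2: choice of the program.** We follow Bernstein's proof of the Weierstrass theorem.

A *test* of $i\ne0$ is a junction with clique $\{0,i\}$ and two outgoing arcs, labelled $0$ and $i$. The arc labelled $i$ leads to a second junction with the same clique, whose only outgoing arc is labelled $0$. A test thus has two exits, both labelled $0$, and the second is taken with probability $x_i/(x_0+x_i)$.

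Arrange tests in a rooted binary tree, so that each branch tests each $i\neq0$ exactly $k$ times. These arcs have length $1$. To each leaf, assign a point $\hat x\in\mathcal K$ whose success probabilities are closest to the frequencies observed along the branch. The map $x\mapsto(x_i/(x_0+x_i))_{i\ne0}$ is continuous and injective on the compact set $\mathcal K$. By Chebyshev's inequality, $\hat x\to x$ in probability as $k\to\infty$, uniformly on $\mathcal K$.

From each leaf, return to the root along a path with labels $1,0,2,0,\dots,d,0$. Both ends of the arc labelled $i\ne0$ have clique $\{0,i\}$, and this arc has length $1+\lfloor MP_i(\hat x)\rfloor$. The last arc has length $1+\lfloor MP_0(\hat x)\rfloor$, and the others have length $1$.

One cycle from the root then contains a total length $MP_i(\hat x)+O(kd)$ with label $i$. By the renewal-reward theorem, the right side of (10) tends to $\mathbb E_x[P_i(\hat x)]$ as $M\to\infty$, uniformly on $\mathcal K$. This expectation tends to $P_i(x)$ uniformly as $k\to\infty$. Choosing $k$, then $M$, then $\Lambda$ completes the proof. ∎
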